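# Credible Intervals Correct to Every Order in Robust Regression with Continuous Outcomes and All Moments Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis (2022) shows that under a Finite Dirichlet Process prior, or its Dirichlet Process limit, the posterior of the least squares coefficients is asymptotically Gaussian with the heteroskedasticity-robust or cluster-robust covariance. We compute the $n^{-1/2}$ term in the coverage error of its credible bounds, and show that a small change in the prior removes this term and every later one. We assume i.i.d. observations or clusters, a fixed number of non-collinear regressors, finite moments of all orders for the data and the base measure, and an outcome whose conditional density is bounded away from zero on some ball. The conditional mean may be nonlinear. We construct one proper prior under which, at each such data distribution, the marginal credible bounds for all coefficients have coverage error $O(n^{-r})$ for every $r$, uniformly in the level. The prior depends on neither the data nor $n$, and its density with respect to the Dirichlet Process can be as close to one as desired. The construction also applies to the finite process when its number of atoms is an integer multiple of $n$. Separately, we prove convergence of the posterior mean and covariance, which Lewis leaves open, under second-moment conditions on the regressors, the score and the base measure.

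---

Robust standard errors are popular because they do not require a model for the conditional variance or for dependence within clusters. Lewis (2022) gives them a fully Bayesian counterpart. With a Finite Dirichlet Process (FDP) prior on the population, his main theorem states that almost surely

$$\sqrt n(\beta-\hat\beta_n)\mid \mathbf z_n\ \xrightarrow{d}\ \mathcal N\big(0,\lim n\hat{\mathbb V}_n\big),\tag{1}$$

where $\hat\beta_n$ is the OLS estimator and $\hat{\mathbb V}_n$ is the robust covariance estimator. The coverage error of credible intervals therefore tends to zero, but (1) gives no rate. In one of Lewis's simulations coverage is about 90.5% at $n=100$, and he suggests that higher-order terms may be responsible.

A frequentist can remove such terms by correcting the interval. A Bayesian has less freedom, since the interval must come from a prior chosen before the data arrive. In parametric models this restriction usually leaves an error of order $1/n$ at best. We show that in the present model it imposes no polynomial limit on accuracy.

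Our main result is the following. Suppose that the data and the base measure have all moments, that the regressors are not collinear, and that the outcome has a conditional density bounded below on some ball. There is a reweighting of the Dirichlet Process prior, the same for all such data distributions and all $n$, whose posterior quantiles $q_{n,\ell}(\tau)$ for the $\ell$th coefficient satisfy

$$\max_{\ell}\ \sup_{0<\tau<1}\Big|\mathbb P^*\big(\beta^*_\ell\le q_{n,\ell}(\tau)\big)-\tau\Big|=O(n^{-r})\qquad\text{for every }r.\tag{2}$$

The limit (1) continues to hold, so the intervals are no wider to first order.

The construction rests on the discreteness of the population. A discrete population has a second vector of regression coefficients, obtained by squaring its proportions. Under the posterior, the difference between the two vectors is of order $n^{-1/2}$ and is correlated with $\beta-\hat\beta_n$. The sum of the squared proportions is close to $2/n$. A prior that depends on these two quantities can adjust each term of the coverage expansion without referring to the sample.

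### 0.1 Notation and Aims

Observations $z_i=(y_i,X_i)$ are i.i.d. from $P^*$, with empirical distribution $P_n$. Each is a cluster: $y_i$ has $N_i\ge1$ entries and $X_i$ is $N_i\times k$, with $k$ fixed. The heteroskedastic case is $N_i=1$. We write $Pu=\int u\,dP$, $|z|^2=|y|^2+|X|^2$ and $A=X^\top X$. The vector $f(z)$ lists the entries of $A$ and $X^\top y$.

For a distribution $P$, define

$$\Sigma(P)=PA,\qquad \beta(P)=\Sigma(P)^{-1}P[X^\top y],$$

$$\psi_P(z)=\Sigma(P)^{-1}X^\top\{y-X\beta(P)\},\qquad V(P)=P[\psi_P\psi_P^\top],\qquad\sigma_\ell(P)=V_{\ell\ell}(P)^{1/2}.$$

Thus $\beta^*=\beta(P^*)$, $\hat\beta_n=\beta(P_n)$ and $n\hat{\mathbb V}_n=V(P_n)$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\mathrm{He}_i$ is the $i$th monic Hermite polynomial.

We call a function of $P$ *regular* if it is a $C^\infty$ function of finitely many moments of $f$, on the open set of moment vectors for which $\Sigma$ and $V$ are positive definite. A *regular polynomial* is a polynomial whose coefficients are regular functions.

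## 1 Review of earlier work on the coverage of credible intervals

### 1.1 First-order theory

Gaussian limits for the Bayesian bootstrap go back to Lo (1987). Chamberlain and Imbens (2003) and Karabatsos (2016) apply Dirichlet priors to regression, and Lewis (2022) treats the FDP and clustering. Ray and van der Vaart (2021) obtain convergence of Laplace transforms for linear functionals of the Dirichlet Process posterior. Rosa (2026) gives rates in semiparametric Bernstein–von Mises theorems. Yiu et al. (2025) improve nonparametric posteriors by correcting the draws after updating.

Convergence of bootstrap moments is studied by Gonçalves and White (2005) and Cheng (2015). Giné and Zinn (1989) show that a finite variance is necessary for the almost sure bootstrap limit of a mean. Our Theorem 2 gives counterparts of both for the FDP regression posterior.

### 1.2 Matching priors

Welch and Peers (1963) show that in regular one-parameter models, Jeffreys' prior gives one-sided coverage error $O(1/n)$. The $1/n$ term vanishes only under a condition on the model. With several parameters, matching priors solve differential equations, and the equations for different parameters need not have a common solution (Datta and Mukerjee, 2004).

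One response is to let the prior depend on the data (Sweeting, 2005). The closest nonparametric result is that of Mukerjee (2008). He finds data-dependent matching priors for the empirical likelihood of a mean, in contrast with the negative results for data-free priors. Second-order properties of the Bayesian bootstrap itself are studied by Weng (1989).

### 1.3 Frequentist corrections

Confidence limits of any fixed order of accuracy can be obtained by inverting Edgeworth expansions (Hall, 1983) or by iterating the bootstrap (Beran, 1987; Hall and Martin, 1988). For a bounded mean, Gaffke's interval uses two different Dirichlet laws and covers with at least the nominal probability in finite samples (see Ming et al., 2026). These intervals are not constructed as quantiles of a single posterior.

### 1.4 Conclusion of review

We know of no earlier proper, data-free prior that has been shown to give one-sided error $o(n^{-1/2})$ for regression coefficients over a nonparametric class of distributions.

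We borrow several ideas. Cancelling one term at a time is the method of Hall (1983). Kessler, Hoff and Dunson (2015) reweight nonparametric priors, for a different purpose. Our expansion lemma follows Bhattacharya and Ghosh (1978), with Cramér's condition replaced by splitting and integration by parts as in Bally and Caramellino (2016). The new ingredient is the use of squared proportions to carry the corrections inside a fixed prior.

## 2 The model: a reweighted Finite Dirichlet Process

### 2.1 Sampling model

The data are modeled as i.i.d. draws from a population $P=\sum_{j\le M}p_j\delta_{\zeta_j}$. Under the FDP prior $\Pi$, the atoms $\zeta_j$ are i.i.d. from a nonatomic distribution $F$. Independently, the proportions are $\mathrm{Dir}(\alpha/M,\dots,\alpha/M)$, with $\alpha>0$ fixed. By $M=\infty$ we mean the Dirichlet Process with base measure $\alpha F$.

### 2.2 Priors

For a discrete $P$, put

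$$P^{(2)}=\frac{\sum_jp_j^2\delta_{\zeta_j}}{\sum_jp_j^2},\qquad \nu=\frac2{\sum_jp_j^2},\qquad S=\sqrt\nu\,\{\beta(P^{(2)})-\beta(P)\}.$$

Let $[x]_a$ denote $x$ truncated to the interval $[-a,a]$. Given $\eta\in(0,1)$ and regular polynomials $Q_j(s;P)$ in $s\in\mathbb R^k$, define

$$w(P)=1+\sum_{j\ge1}\Big[\nu^{-j/2}Q_j(S;P)\Big]_{\eta2^{-j}\nu^{-j/4}},\qquad \Pi^w(dP)\propto w(P)\,\Pi(dP).\tag{3}$$

A term is set to zero if it is undefined because a matrix is singular or a moment is infinite. Since $\nu\ge2$,

$$|w-1|\le\eta\,\nu^{-1/4}\le\eta.\tag{4}$$

So $\Pi^w$ is proper for every choice of the $Q_j$.

The $Q_j$ will be determined recursively. The first is $Q_1(s;P)=-d(P)^\top V(P)^{-1}s$, where

$$d_\ell(P)=\alpha_bF\psi_\ell-\frac{P\psi_\ell^3}{2V_{\ell\ell}}-2\big(\Sigma^{-1}P[A\psi]\big)_\ell+\frac{2\big(\Sigma^{-1}P[\psi_\ell A]\,V\big)_{\ell\ell}}{V_{\ell\ell}}.\tag{5}$$

Here $\psi$, $\Sigma$ and $V$ are evaluated at $P$. The constant is $\alpha_b=\alpha(1-1/b)$ when $M=bn$, so $\alpha_\infty=\alpha$.

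### 2.3 Posterior Distribution

The posterior $\Pi_n$ under $\Pi$ is the law of the random measure

$$G=\sum_{i=1}^ng_i\delta_{z_i}+G^\circ,\qquad G^\circ=\sum_{j\le M}\gamma_j\delta_{\zeta_j},\tag{6}$$

divided by its total mass (Ferguson, 1973; Pitman, 1996; Lewis, 2022, Sections 2.5 and 2.7). The $g_i$ are i.i.d. standard exponential and independent of $G^\circ$.

For finite $M$, the $\gamma_j$ are i.i.d. $\mathrm{Gamma}(\alpha/M,1)$. The first atoms $\zeta_j$ are the distinct observed values, and the rest are *fresh* i.i.d. draws from $F$. For $M=\infty$, the $\gamma_j$ are the jumps of a gamma process and all atoms are fresh. In both cases the weights are independent of the atoms, and $\Gamma=\sum_j\gamma_j\sim\mathrm{Gamma}(\alpha,1)$ is independent of $G^\circ/\Gamma$.

Multiplying the prior by $w$ multiplies the joint law of $P$ and the data by $w$. Hence the posterior under $\Pi^w$ is $\Pi_n^w(dP)\propto w(P)\Pi_n(dP)$. Its quantiles are

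$$q_{n,\ell}(\tau)=\inf\{x:\Pi_n^w(\beta_\ell\le x)\ge\tau\}.$$

#### 2.3.1 Computation

One draws $P$ from (6) and accepts it with probability $w(P)/(1+\eta)$. If only the first term of (3) is kept, $w-1$ is a truncation of $-d^\top V^{-1}\{\beta(P^{(2)})-\beta(P)\}$. This requires some weighted moments and one additional least squares fit, with squared weights.

## 3 Asymptotics

The argument has four steps.

1. Prove a weighted Edgeworth expansion that applies both to the posterior and to repeated sampling.
2. Expand the posterior distribution function for arbitrary $Q_j$.
3. Evaluate this expansion at $\beta^*_\ell$, and expand the sampling distribution of the result.
4. Show that $Q_j$ can cancel the $j$th term for all $k$ coefficients without changing earlier terms.

Afterwards we show that a reweighting based only on moments cannot do this, and we strengthen (1) to include posterior moments.

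### 3.1 Asymptotic regimes and the main theorem

We take $M=bn$ with $b\in\{1,2,\dots,\infty\}$ fixed, as in Lewis's Regimes 2 and 3. For $b=\infty$ the prior does not depend on $n$. We assume:

1. $P^*|z|^r$ and $F|z|^r$ are finite for every $r$.
2. $\Sigma(P^*)$ is positive definite.
3. For almost every $X$, the conditional law of $y$ given $X$ has a Lebesgue density that is bounded away from zero on some ball. The ball and the bound may depend on $X$.

These imply that $P^*$ has no atoms. They also imply that $V(P^*)$ is positive definite: for $v\ne0$, the variable $v^\top\psi_{P^*}$ is affine in $y$ with slope $X\Sigma^{-1}v$, which is nonzero with positive probability.

**Theorem 1.** *There are regular polynomials $Q_1,Q_2,\dots$, depending only on $k,\alpha,b$ and $F$, with $Q_1$ as in Section 2.2, such that the following hold for every $P^*$ satisfying Assumptions 1–3, every $\eta\in(0,1)$ and every $\ell\le k$.*

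*(a) Under the prior (3), for every $r$,*

$$\sup_{0<\tau<1}\big|\mathbb P^*\big(\beta_\ell^*\le q_{n,\ell}(\tau)\big)-\tau\big|=O(n^{-r}).$$

*If only the terms $j<J$ are kept in (3), the error is $O(n^{-J/2})$. The same bounds hold for the event $\beta^*_\ell<q_{n,\ell}(\tau)$, and hence for intervals between two posterior quantiles. For fixed $\tau$,*

$$q_{n,\ell}(\tau)=\hat\beta_{n,\ell}+\Phi^{-1}(\tau)\,\hat{\mathbb V}_{n,\ell\ell}^{1/2}+O_p(1/n).$$

*(b) Under the unmodified prior $w=1$, for fixed $\tau$,*

$$\mathbb P^*\big(\beta_\ell^*\le q_{n,\ell}(\tau)\big)=\tau+\frac{d_\ell(P^*)}{\sigma_\ell(P^*)\sqrt n}\,\phi\big(\Phi^{-1}(\tau)\big)+O(1/n).$$

*The constants may depend on $P^*$, the prior, and $r$ or $J$.*

### 3.2 A weighted Edgeworth expansion

Let $\xi_0,\dots,\xi_n$ be independent random vectors of fixed dimension, whose laws may depend on $n$. Put $Z=n^{-1/2}\sum_i(\xi_i-\mathbb E\xi_i)$. Fix an integer $J\ge1$, a constant $K$ and a vector $h$.

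Call a random variable $U$ *expandable* if there are polynomials $u_0,\dots,u_J$, with degrees and coefficients bounded by $K$, such that

$$\Big|U-\sum_{j=0}^Jn^{-j/2}u_j(Z)\Big|\le Kn^{-(J+1)/2}(1+|Z|)^K\quad\text{whenever }|Z|\le n^{1/K}.$$

Let $\omega$ be the density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. We use three conditions.

- **(M)** $\sum_i\mathbb E|\xi_i|^r\le K_rn$ for $r\ge2$.
- **(C)** For $r\ge2$, the $r$th cumulant tensor of $\sum_i\xi_i$ is given as $n$ times a polynomial in $1/n$, with degree and coefficients bounded by $K_r$. For $r=2$, the constant coefficient $\Omega$ is positive semidefinite and $h^\top\Omega h=1$.
- **(S)** For at least $n/K$ indices $i$, the law of $\xi_i$ is a mixture that gives weight at least $1/K$ to laws of the form $c(u)$, $u\sim\omega$. Here $c$ ranges over polynomial curves with degree and coefficients bounded by $K$ and with $|h^\top c'|\ge1/K$ on $[-1,1]$.

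**Lemma.** *Assume (M), (C) and (S). Let $T$ be expandable with polynomials $t_j$, where $t_0(Z)=h^\top Z$. Let $0\le W\le K$ be expandable with polynomials $w_j$, where $w_0=1$. Then, uniformly in $x$,*

$$\mathbb E[W;T\le x]=\Phi(x)+\sum_{1\le j<J}n^{-j/2}\{a_j\Phi(x)+\pi_j(x)\phi(x)\}+O(n^{-J/2}).\tag{7}$$

*Only finitely many $r$ are used in (M) and (C). The error constant depends only on the dimension, $J$, $K$ and those $K_r$.*

*The $a_j$ and the coefficients of the polynomials $\pi_j$ are universal polynomials in the coefficients of the cumulants, the $t_i$ and the $w_i$. With $N\sim\mathcal N(0,\Omega)$, the $j$th expression in braces equals*

$$\mathbb E[w_j(N);h^\top N\le x]-\mathbb E[t_j(N)\mid h^\top N=x]\,\phi(x)\tag{8}$$

*plus terms that involve no $t_i$ or $w_i$ with $i\ge j$.*

*Proof.* Let $T^\circ$ and $W^\circ$ be the polynomial sums that approximate $T$ and $W$. Fix a small $\epsilon>0$. Constants $C$ in exponents will not depend on $\epsilon$.

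Realize the mixtures in (S), and let $I$ be the set of indices at which a curve is selected. Thus $\xi_i=c_i(u_i)$ for $i\in I$. Let $\mathcal G=\{|I|\ge n/(2K^2)\}$. By Rosenthal's inequality $Z$ has bounded moments. By the inequalities of Hoeffding and Markov, $\mathcal G^c$ and $\{|Z|>n^\epsilon\}$ have probability $O(n^{-r})$ for any $r$ we choose.

Take a smooth function $0\le\chi\le1$ that equals one on the unit ball and zero outside the ball of radius two. Define

$$\mu(dx)=\mathbb E\big[1_{\mathcal G}\,\chi(Z/n^\epsilon)\,W^\circ;\ T^\circ\in dx\big].$$

For small $\epsilon$ and large $n$, this is a positive measure supported on $|x|\le Cn^\epsilon$. We estimate its Fourier transform $\hat\mu(t)$.

*Large $t$.* On $\mathcal G$, condition on everything except $(u_i)_{i\in I}$, whose density is $\omega_I=\prod_{i\in I}\omega(u_i)$. Let

$$D=n^{-1/2}\sum_{i\in I}\pm\frac{\partial}{\partial u_i},$$

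where the $i$th sign is that of $h^\top c_i'$. Then $D^jZ=O(1)$ for each $j\ge1$, and $h^\top DZ\ge1/(2K^3)$. Consequently, on the support of the cutoff, $DT^\circ$ is bounded away from zero. On that set $DT^\circ$, $W^\circ$ and $\chi(Z/n^\epsilon)$ are bounded, as are their $D$-derivatives of each fixed order.

We claim that $\int|D^j\omega_I|=O(1)$. By Cauchy–Schwarz it suffices to bound $\int(D^j\omega_I)^2/\omega_I$. This is $n^{-j}$ times a sum over $2j$-tuples of indices. Up to sign, each term is a product of finite integrals $\int\omega^{(a)}\omega^{(a')}/\omega$, at most $2j$ of which differ from one. A term vanishes if some index occurs only once, because $\int\omega'=0$. Only $O(n^j)$ terms remain, which proves the claim.

Now integrate by parts $r$ times, using $e^{itT^\circ}=De^{itT^\circ}/(itDT^\circ)$. This gives $\hat\mu(t)=O(|t|^{-r})$ for any $r$, uniformly in $n$.

*Small $t$.* Let $|t|\le n^\epsilon$. Removing $1_{\mathcal G}$ and the cutoff changes $\hat\mu(t)$ by less than any chosen power of $1/n$. Taylor expansion in $n^{-1/2}$ then gives

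$$\hat\mu(t)=\sum_{j=0}^Jn^{-j/2}\,\mathbb E\big[R_j(Z,it)e^{ith^\top Z}\big]+O(n^{-(J+1)/2+C\epsilon}).$$

The $R_j$ are polynomials with $R_0=1$. For $j\ge1$, $R_j$ equals $w_j+it\,t_j$ plus terms with lower indices.

Each expectation here is a combination of derivatives of $\mathbb Ee^{iv^\top Z}$ at $v=th$. Condition (M) gives $\max_i\mathbb E|\xi_i|^2=O(\sqrt n)$. So for $|v|\le Cn^\epsilon$, each factor of this characteristic function lies within $1/2$ of one. Its logarithm therefore has $r$th derivatives $O(n^{1-r/2})$ for $r\geq 2$, again by (M).

Expand the logarithm to degree $J+2$, insert (C), and exponentiate. We find that $\mathbb Ee^{iv^\top Z}$ equals $e^{-v^\top\Omega v/2}$ times a polynomial in $n^{-1/2}$ and $iv$, up to an error $O(n^{-(J+1)/2+C\epsilon})$. The same error bound holds for the finitely many derivatives we need. Hence

$$\hat\mu(t)=e^{-t^2/2}\sum_{j=0}^Jn^{-j/2}L_j(it)+O(n^{-(J+1)/2+C\epsilon}),$$

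where $L_0=1$ and the coefficients of the polynomials $L_j$ are universal in the stated sense. The contribution of $w_j$ and $t_j$ to $e^{-t^2/2}L_j(it)$ is $\mathbb E[\{w_j(N)+it\,t_j(N)\}e^{ith^\top N}]$. This is the Fourier–Stieltjes transform of (8).

*Inversion.* The transform of $\mathrm{He}_i\,\phi$ is $(it)^ie^{-t^2/2}$. By the two estimates above, $\mu$ has a bounded density that is uniformly within $O(n^{-(J+1)/2+C\epsilon})$ of the corresponding Hermite expansion. Integration over $|x|\le Cn^\epsilon$ gives the same form of bound for the distribution function.

On the support of the cutoff, $T-T^\circ$ and $W-W^\circ$ are also $O(n^{-(J+1)/2+C\epsilon})$. Since $W$ and the density of $\mu$ are bounded, we may replace $T^\circ,W^\circ$ by $T,W$ at this cost. Finally, choose $C\epsilon<1/2$ and absorb the term $j=J$ into the remainder. ∎

We will need the first term explicitly. Suppose $W=1$ and $t_1(v)=s_0+B(v,v)$, with $B$ bilinear. Let $\kappa_3$ be the constant coefficient in (C) for the third cumulant of $h^\top\sum_i\xi_i$. Since $\mathbb E[t_1(N)e^{ith^\top N}]=e^{-t^2/2}\,\mathbb Et_1(N+it\Omega h)$, we get

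$$\pi_1(x)=-\Big\{s_0+\mathbb EB(N,N)+\big(\kappa_3/6+B(\Omega h,\Omega h)\big)(x^2-1)\Big\}.\tag{9}$$

### 3.3 Expanding the posterior

Fix $\ell$, $J$ and any regular polynomials $Q_j$. Let $\mathbf f$ list the monomials in $f$, including the constant one, up to a degree large enough that $V$ and the coefficients of $Q_1,\dots,Q_{2J+2}$ are functions of $P\mathbf f$.

Let $E_n$ be the event that the observations are distinct and that a sufficiently long finite list of empirical moments of $f$ lies within a small fixed distance of its limit. Assumption 1 gives $\mathbb P^*(E_n^c)=O(n^{-r})$ for all $r$. In this subsection we condition on data in $E_n$. All constants are uniform over such data.

The total weight of $z_i$ in (6) is $\tilde g_i\sim\mathrm{Gamma}(1+\alpha/(bn),1)$. Set

$$\xi_i=\big(\tilde g_i\mathbf f(z_i),\ \tilde g_i^2\mathbf f(z_i)\big)\quad(i\ge1),\qquad \xi_0=\sum_{\text{fresh }j}\big(\gamma_j\mathbf f(\zeta_j),\ \gamma_j^2\mathbf f(\zeta_j)\big).$$

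We apply the Lemma to $T=\sqrt n\{\beta_\ell(P)-\hat\beta_{n,\ell}\}/\sigma_\ell(P_n)$ and $W=w(P)$. Write $\hat\psi=\psi_{P_n}$. The direction $h$ is the gradient of $\beta_\ell$ in the first block, divided by $\sigma_\ell(P_n)$. Thus $h^\top\xi_i=\tilde g_i\hat\psi_\ell(z_i)/\sigma_\ell(P_n)$ for $i\ge1$.

*Condition (M).* For $i\ge1$ the bound follows from the definition of $E_n$. Also

$$|\xi_0|\le(\Gamma+\Gamma^2)\sum_{\text{fresh }j}(\gamma_j/\Gamma)|\mathbf f(\zeta_j)|.$$

This has bounded moments by independence, Jensen's inequality and Assumption 1.

*Condition (C).* Gamma moments are polynomials in the shape parameter. So the cumulants of $\sum_{i\ge1}\xi_i$, including the mean, are $n$ times polynomials in $1/n$ whose coefficients are multiples of moments of $P_n$.

If $b=\infty$, the law of $\xi_0$ does not depend on $n$. If $b<\infty$, then $\xi_0$ is a sum of $(b-1)n$ i.i.d. terms whose moments are polynomials in $1/n$ without constant term. In either case the cumulants of $\xi_0$ are polynomials in $1/n$, so they do not enter the constant coefficients in (C). In particular $h^\top\Omega h=1$.

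*Condition (S).* By the Paley–Zygmund inequality, a fixed fraction of the indices satisfy $|\hat\psi_\ell(z_i)|\ge\sigma_\ell(P_n)/2$. By Markov's inequality, at least half of these also satisfy $|\mathbf f(z_i)|\le C$. The density of $\tilde g_i$ is bounded below on $[1,3]$, so its law has a component $2+u$, $u\sim\omega$, of fixed weight. This gives (S).

*Expandability.* We have

$$\bar\xi:=\frac1n\sum_{i\ge0}\xi_i=(P_n\mathbf f,\,2P_n\mathbf f)+n^{-1/2}Z+n^{-1}\cdot(\text{a polynomial in }1/n).$$

The quantities $P\mathbf f$, $P^{(2)}\mathbf f$ and $\nu/n$ are rational functions of $\bar\xi$. At $(P_n\mathbf f,2P_n\mathbf f)$ they equal $P_n\mathbf f$, $P_n\mathbf f$ and $1$. By Taylor's theorem $T$, $S$ and $(n/\nu)^{j/2}Q_j(S;P)$ are expandable for $j\le2J+2$, with coefficients that are regular functions of $P_n$.

On $|Z|\le n^{1/K}$, with $K$ and $n$ large, the truncation in (3) is therefore inactive for $j\le J$. The terms $J<j\le2J+2$ fit within the permitted remainder. The later terms sum to $O(n^{-(J+1)/2})$ because of their truncation. So $W$ is expandable, and

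$$w_j(Z)=Q_j\big(S_0(Z);P_n\big)+\text{terms determined by }Q_1,\dots,Q_{j-1},\tag{10}$$

where $S_0$ is the linear leading term of $S$.

Let $U_0$ be the leading term of $\sqrt n\{\beta(P)-\hat\beta_n\}$. The linear maps $U_0$ and $S_0$ send $\xi_i$ to $\tilde g_i\hat\psi(z_i)$ and $(\tilde g_i^2/2-\tilde g_i)\hat\psi(z_i)$. A standard exponential variable $g$ satisfies

$$\operatorname{Var}g=1,\qquad\operatorname{Cov}(g,\,g^2/2-g)=1,\qquad\operatorname{Var}(g^2/2-g)=2.$$

Hence, with $V=V(P_n)$,

$$\operatorname{Var}U_0(N)=V,\qquad\operatorname{Cov}\{U_0(N),S_0(N)\}=V,\qquad\operatorname{Var}S_0(N)=2V.\tag{11}$$

Now divide (7) by its limit as $x\to\infty$. We obtain regular polynomials $\pi_{j\ell}$ such that, uniformly in $x$,

$$\Pi^w_n(T\le x)=\Phi(x)+\sum_{1\le j<J}n^{-j/2}\pi_{j\ell}(x;P_n)\phi(x)+O(n^{-J/2}).\tag{12}$$

The approximation is continuous, so it also holds for $\Pi^w_n(T<x)$. The polynomials are coefficients of a formal power series, so they do not depend on $J$ or on the length of $\mathbf f$. By (10), $\pi_{j\ell}$ involves only $Q_1,\dots,Q_j$.

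Taking $J=1$ proves the formula for $q_{n,\ell}(\tau)$ in Theorem 1(a).

### 3.4 Expanding the coverage

Expand $\Phi$ about $x$ and compare powers of $n^{-1/2}$. This gives regular polynomials $\rho_{j\ell}$ such that the right side of (12) equals

$$\Phi\Big(x+\sum_{1\le j<J}n^{-j/2}\rho_{j\ell}(x;P_n)\Big)+O(n^{-J/2})$$

for $|x|\le n^\epsilon$, with $\epsilon$ small. Here $\rho_{j\ell}-\pi_{j\ell}$ is determined by the $\pi_{i\ell}$ with $i<j$, and $\rho_{1\ell}=\pi_{1\ell}$. The remainder is uniform because the shift of $x$ is at most one and the derivatives of $\Phi$ decay faster than any power.

Put

$$T_n=\frac{\sqrt n(\beta_\ell^*-\hat\beta_{n,\ell})}{\sigma_\ell(P_n)},\qquad Y_n=T_n+\sum_{1\le j<J}n^{-j/2}\rho_{j\ell}(T_n;P_n).$$

The event $E_n\cap\{|T_n|\le n^\epsilon\}$ fails with probability smaller than every power of $1/n$. On it, both $\Pi_n^w(\beta_\ell\le\beta_\ell^*)$ and $\Pi_n^w(\beta_\ell<\beta_\ell^*)$ equal $\Phi(Y_n)+O(n^{-J/2})$. So on that event, for all $\tau$,

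$$\Phi(Y_n)\le\tau-Cn^{-J/2}\ \Rightarrow\ \beta^*_\ell<q_{n,\ell}(\tau),\qquad \beta^*_\ell\le q_{n,\ell}(\tau)\ \Rightarrow\ \Phi(Y_n)\le\tau+Cn^{-J/2}.\tag{13}$$

We now apply the Lemma under $\mathbb P^*$, with $\xi_i=\mathbf f(z_i)$, $\xi_0=0$ and $W=1$. We enlarge $\mathbf f$ to contain the moments on which the $\rho_{j\ell}$ depend. By Taylor's theorem $Y_n$ is expandable, with leading term $-n^{-1/2}\sum_i\psi_{P^*,\ell}(z_i)/\sigma_\ell(P^*)$. Conditions (M) and (C) are immediate.

For (S), recall that $\psi_{P^*,\ell}$ is affine in $y$, with a slope that is nonzero with positive probability. There are only countably many cluster sizes, coordinates, rational cubes and rational bounds. Assumption 3 therefore gives a bounded set of values of $X$, of positive probability, on which:

- the cluster size is fixed;
- one fixed coordinate of the slope is bounded away from zero;
- the density of $y$ exceeds a fixed positive constant on a fixed cube.

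So $P^*$ has a component under which that coordinate of $y$ equals $y_0+\delta u$, with $\delta>0$ and $u\sim\omega$, while the other entries of $z$ are bounded and independent of $u$. Since $\mathbf f$ is polynomial, (S) follows.

The Lemma now yields regular polynomials $C_{j\ell}$, involving only $Q_1,\dots,Q_j$, such that uniformly in $x$,

$$\mathbb P^*(Y_n\le x)=\Phi(x)+\sum_{1\le j<J}n^{-j/2}C_{j\ell}(x;P^*)\phi(x)+O(n^{-J/2}).\tag{14}$$

The coefficients $a_j$ vanish here because $W=1$.

### 3.5 Choosing the polynomials

Suppose $Q_1,\dots,Q_{j-1}$ have been chosen. Let $C^0_{j\ell}$ be the value of $C_{j\ell}$ when $Q_j=0$, and write it as a finite Hermite sum:

$$C^0_{j\ell}(x;P)=\sum_{i\ge1}c_{\ell i}(P)\,\mathrm{He}_{i-1}(x).$$

The $c_{\ell i}$ are regular. They are given by the formal calculations above, which do not depend on the choice of $P^*$.

Put $\lambda_\ell(s)=\sigma_\ell\,(V^{-1}s)_\ell$ and $v_\ell=\sigma_\ell\{2(V^{-1})_{\ell\ell}\}^{1/2}$, evaluated at $P$. Define the regular polynomial

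$$Q_j(s;P)=-\sum_{\ell=1}^k\sum_{i\ge1}c_{\ell i}(P)\,v_\ell^i\,\mathrm{He}_i\big(\lambda_\ell(s)/v_\ell\big).\tag{15}$$

We compute its effect on coefficient $m$. Let $N_m=U_0(N)_m/\sigma_m$, a standard normal variable. By (11), $\Lambda_\ell=\lambda_\ell(S_0(N))$ has variance $v_\ell^2$. Its covariance with $N_m$ is one if $\ell=m$ and zero otherwise. Hence

$$\mathbb E\big[e^{u\Lambda_\ell-u^2v_\ell^2/2}\mid N_m=x\big]=\begin{cases}e^{ux-u^2/2},&\ell=m,\\ 1,&\ell\ne m.\end{cases}$$

Compare powers of $u$. For $i\ge1$, the conditional mean of $v_\ell^i\mathrm{He}_i(\Lambda_\ell/v_\ell)$ is $\mathrm{He}_i(x)$ if $\ell=m$ and zero otherwise. Since $\int_{-\infty}^x\mathrm{He}_i\,\phi=-\mathrm{He}_{i-1}(x)\phi(x)$, it follows that

$$\mathbb E\big[Q_j(S_0(N));N_m\le x\big]=C^0_{jm}(x)\phi(x),\qquad \mathbb E\,Q_j(S_0(N))=0.$$

By (8) and (10), the choice (15) adds $C^0_{jm}$ to $\pi_{jm}$, and therefore to $\rho_{jm}$. In the sampling expansion of $Y_n$, this adds $C^0_{jm}(h^\top Z;P^*)$ to the $j$th polynomial and leaves the earlier polynomials unchanged. By (8) again, it subtracts $C^0_{jm}$ from $C_{jm}$. Thus $C_{jm}=0$ for every $m\le k$.

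By induction, all the $C_{j\ell}$ vanish. Then (14) says that the distribution function of $\Phi(Y_n)$ is within $O(n^{-J/2})$ of the uniform one. By (13), the coverage error is $O(n^{-J/2})$ uniformly in $\tau$. This uses the choice (15) only for $j<J$, and $J$ is arbitrary. Theorem 1(a) follows.

### 3.6 The first term

Take $w=1$. Write $\beta_\ell(P)=H(Pf)$, where $H$ is homogeneous of degree zero, so that $\psi_\ell=\nabla H^\top f$. Abbreviate $\sigma=\sigma_\ell$, and put

$$B=\frac{\nabla^2H}{2\sigma},\qquad \bar B=P[B(f,f)],\qquad e=\frac{P[f\psi_\ell]}\sigma,\qquad\kappa=\frac{P\psi_\ell^3}{\sigma^3}.$$

In the posterior, $t_1(v)=\alpha_bF\psi_\ell/\sigma+B(v,v)$ at $P=P_n$. Indeed, the fresh atoms have expected mass $\alpha_b$, and the extra mass on the observed atoms contributes nothing because $P_n\hat\psi=0$. The third cumulant of a standard exponential is two. So (9) gives

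$$\pi_{1\ell}(x)=-\big\{\alpha_bF\psi_\ell/\sigma+\bar B+(\kappa/3+B(e,e))(x^2-1)\big\}.$$

Under sampling, let $L=n^{-1/2}\sum_i\psi_\ell(z_i)/\sigma$, at $P=P^*$. The leading term of $T_n$ is $-L$, and its next polynomial is $-B(Z,Z)+L\,(\nabla\log\sigma)^\top Z$.

The derivative of $\sigma^2$ along $(1+t\psi_\ell)P$ at $t=0$ is $P\psi_\ell^3+2\nabla^2H(P[f\psi_\ell],P[f\psi_\ell])$. Hence the covariance of $L$ and $(\nabla\log\sigma)^\top Z$ is $\kappa/2+2B(e,e)$. Homogeneity gives $B(Pf,Pf)=0$, so $\mathbb EB(Z,Z)=\bar B$. By (9), the first Edgeworth polynomial of $T_n$ is

$$-\big\{\kappa/2+2B(e,e)-\bar B+(\kappa/3+B(e,e))(x^2-1)\big\}.$$

Passing from $T_n$ to $Y_n$ subtracts $\pi_{1\ell}$, by (8). The terms in $x^2-1$ cancel, leaving

$$C^0_{1\ell}=\alpha_bF\psi_\ell/\sigma-\kappa/2+2\bar B-2B(e,e).$$

For a signed measure $R$ we have $\beta(P+tR)-\beta(P)=t(\Sigma+t\,RA)^{-1}\Sigma\,R\psi$. Its second derivative at zero is $-2\Sigma^{-1}(RA)(R\psi)$. Taking $R=\delta_z$ and $R=\psi_\ell P$ shows that $C^0_{1\ell}=d_\ell/\sigma_\ell$, with $d_\ell$ as in (5).

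Now (15) gives $Q_1=-d^\top V^{-1}s$. Equations (13) and (14) with $J=2$ give part (b). This completes the proof of Theorem 1. ∎

### 3.7 Moments alone are not enough

The direct analogue of a parametric matching prior would be a smooth function of moments of $P$. For the Dirichlet Process this fails already for a mean.

**Proposition.** *Let $X=1$ and $N_i=1$, and let $b>1$. Suppose $F$ has all moments. For every bounded, positive, regular function $w$, there is a $P^*$ satisfying Assumptions 1–3 at which the one-sided coverage error under $\Pi^w$ has exact order $n^{-1/2}$ at each fixed level.*

*Proof.* Let $m_j=Py^j$, and write $\log(w/\sigma)=u(m_1,\dots,m_r)$. Sections 3.3 and 3.4 apply with $W=w(P)/w(P_n)$, whose first polynomial is linear.

By (8), this weight adds to $\sigma C_1$ the derivative of $\log w$ along $\{1+t(y-m_1)\}P$. The derivative of $\log\sigma$ in that direction is $P(y-m_1)^3/(2\sigma^2)$. The last two terms of (5) vanish for a mean. Therefore

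$$\sigma C_1=\alpha_b(Fy-m_1)+\sum_{j=1}^r\frac{\partial u}{\partial m_j}\,(m_{j+1}-m_jm_1).$$

Polynomial perturbations of a uniform density satisfy our assumptions, and their vectors $(m_1,\dots,m_{r+1})$ fill an open box. Suppose the display vanishes on that box. Differentiation in $m_{r+1}$ gives $\partial u/\partial m_r=0$. Differentiation in $m_r$ then gives $\partial u/\partial m_{r-1}=0$, and so on down to $\partial u/\partial m_1=0$. This leaves $\alpha_b(Fy-m_1)=0$ throughout the box, which is impossible. ∎

### 3.8 A Bernstein–von Mises theorem with moments

Lewis proves (1) using fourth moments of the regressors, and lists convergence of the posterior mean and covariance as unfinished. We now drop Assumptions 1 and 3. We allow any $M=M_n\le\infty$ that is at least the number of distinct observations. Write $\varepsilon=y-X\beta^*$.

**Theorem 2.** *Suppose $P^*|f|<\infty$, $\Sigma(P^*)$ is positive definite, and $F|z|^p<\infty$ for some $p\ge2$. The following hold almost surely for the posterior $\Pi_n$. If $P^*$ has no atoms, they also hold for $\Pi_n^w$ with any $w$ of the form (3).*

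*(a) If $P^*|X^\top\varepsilon|^2<\infty$, then $n\hat{\mathbb V}_n\to V(P^*)$, and (1) holds with convergence of all moments of order at most $p$. In particular,*

$$\sqrt n\big(\mathbb E[\beta\mid\mathbf z_n]-\hat\beta_n\big)\to0,\qquad n\mathbb V(\beta\mid\mathbf z_n)-n\hat{\mathbb V}_n\to0.$$

*(b) If $P^*|X^\top\varepsilon|^2=\infty$, the posterior probability that $\sqrt n(\beta-\hat\beta_n)$ lies in any fixed bounded set tends to zero.*

*Proof.* Put $s(z)=X^\top(y-X\hat\beta_n)$ and $s_i=s(z_i)$. Then $\sum_is_i=0$, and

$$\sqrt n(\beta-\hat\beta_n)=(GA/n)^{-1}\,n^{-1/2}Gs.\tag{16}$$

Split $G^\circ=G'+G''$ into its observed and fresh parts. Since $\max_{i\le n}\|A_i\|=o(n)$, we have $\sum_i\|A_i\|^2=o(n^2)$. Chebyshev's inequality gives $n^{-1}\sum_ig_iA_i\to\Sigma(P^*)$ in posterior probability. Also $\|G'A\|\le\Gamma\max_i\|A_i\|$ and $\mathbb E\|G''A\|\le\alpha F|z|^2$. So $GA/n\to\Sigma(P^*)$ in posterior probability. We prove (a) in three steps.

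*Step 1: the residuals.* Let $\Xi_n=\sum_{i\le n}X_i^\top\varepsilon_i$. For large $n$, $|\hat\beta_n-\beta^*|\le C|\Xi_n|/n$, and hence

$$\frac1n\sum_{i\le n}|s_i-X_i^\top\varepsilon_i|^2\le \frac{C}{n^3}\,|\Xi_n|^2\sum_{i\le n}\|A_i\|^2.\tag{17}$$

Let $m$ run through the powers of two. By Borel–Cantelli, eventually $\|A_i\|\le m$ and $|X_i^\top\varepsilon_i|\le\sqrt m$ for all $i\le m$. We may thus replace each of these variables by zero when it exceeds its bound.

The truncated score has mean $O(m^{-1/2})$. By Doob's inequality, the maximum of its partial sums up to $m$, with index $i$ omitted, has second moment $O(m)$. This maximum is independent of $A_i$, and the omitted term is at most $\sqrt m$. So the truncated variables satisfy

$$\mathbb E^*\Big[m^{-3}\max_{n\le m}|\Xi_n|^2\sum_{i\le m}\|A_i\|^2\Big]\le \frac Cm\,\mathbb E^*\big[\|A\|^2;\|A\|\le m\big].$$

The right side is summable over dyadic $m$ because $\mathbb E^*\|A\|<\infty$. Hence (17) tends to zero almost surely. It follows that $n\hat{\mathbb V}_n\to V(P^*)$ and $\max_i|s_i|=o(\sqrt n)$.

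*Step 2: the inverse matrix.* A sum of $k$ independent copies of $A$ is nonsingular with positive probability, since each new copy has a positive chance of raising the rank of a singular sum. So for some $\delta>0$, eventually at least $\delta n$ disjoint blocks of $k$ observations each satisfy $\sum A_i\succeq\delta I$.

The smallest $g_i$ in a block is exponential with mean $1/k$. The least eigenvalue $\underline\lambda_n$ of $n^{-1}\sum_ig_iA_i$ is therefore at least $\delta/(kn)$ times a $\mathrm{Gamma}(\lceil\delta n\rceil,1)$ variable. Thus each negative moment of $\underline\lambda_n$ is eventually bounded.

*Step 3: uniform integrability.* By Step 1 and Lindeberg's theorem, $n^{-1/2}\sum_i(g_i-1)s_i$ has the required Gaussian limit. By Rosenthal's inequality it is bounded in every $L^r$. The term $n^{-1/2}|G's|\le\Gamma\max_i|s_i|/\sqrt n$ tends to zero in every $L^r$. By Step 2, the contribution of these two terms to (16) converges to $\mathcal N(0,V(P^*))$ with all moments.

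The remaining contribution is $\sqrt n(GA)^{-1}G''s$. It tends to zero in probability because $\mathbb E|G''s|\le CF|z|^2$. For a unit vector $u$, put $v=(GA)^{-1}u$. Since $G''A\preceq GA$,

$$v^\top(G''A)v\le u^\top(GA)^{-1}u\le(n\underline\lambda_n)^{-1}.$$

The inequalities of Cauchy–Schwarz and Jensen now give

$$\big|\sqrt n(GA)^{-1}G''s\big|^p\le C\underline\lambda_n^{-p/2}\,(G''|z|^2)^{p/2}\le C\,\underline\lambda_n^{-p/2}\cdot\Gamma^{p/2}\cdot\frac{G''|z|^p}{\Gamma}.$$

The three factors are independent. The last is a weighted sum of i.i.d. integrable variables, with weights independent of them and of total at most one, so it is uniformly integrable. The first two factors are uniformly integrable as well, and hence so is the product. The contribution therefore vanishes in $L^p$, which proves (a).

For (b), consistency of $\hat\beta_n$ gives $\liminf n^{-1}\sum_i|s_i|^2\ge P^*[|X^\top\varepsilon|^2;|f|\le C]$ for every $C$. So the largest variance among the coordinates of $n^{-1/2}\sum_ig_is_i$ tends to infinity.

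That coordinate has a log-concave density, and a log-concave density with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5). Adding the independent term $n^{-1/2}G^\circ s$ preserves this bound. Since $GA/n$ is tight, (16) gives (b).

Finally, if $P^*$ has no atoms then $\max_jp_j\le(\max_ig_i+\Gamma)/\sum_ig_i\to0$ in posterior probability. Hence $\nu\to\infty$, and (4) shows that $w\to1$ boundedly in probability. Both conclusions pass to $\Pi_n^w$. ∎

#### Discussion of the conditions

Assumption 3 holds whenever $y$ has a continuous conditional density. It places no smoothness requirement on $X$, so intercepts and dummy variables are allowed. It also leaves the conditional mean, the heteroskedasticity and the within-cluster correlations unspecified. It does exclude discrete outcomes.

In Theorem 2, the moment condition on the score is the one needed for $V(P^*)$ to exist, and part (b) shows that it is necessary for a Gaussian limit at rate $\sqrt n$.

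## 4 Discussion

Under Assumptions 1–3, requiring an interval to be a credible interval from a proper, data-free prior costs nothing at any polynomial order of coverage accuracy. The reason is specific to discrete priors. After $n$ distinct observations, a posterior draw carries enough information about the sample for a fixed prior to act like a data-dependent one. The Proposition shows that a smooth reweighting by finitely many moments lacks this ability.

The result has limits. It holds at each $P^*$, and uniformity over an unrestricted class of distributions cannot be expected (Bahadur and Savage, 1956). It concerns the $k$ marginal posteriors, or any $k$ linearly independent contrasts chosen in advance, and says nothing about joint regions. We give $Q_1$ in closed form, while each later $Q_j$ is specified by the finite calculation leading to (15). We have run no simulations, so the sample size at which the higher terms become useful remains to be determined.
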